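# Estimating Derivatives from Three Symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $|f(t)|\le 1$ on $[0,1]$ and $\int_0^1[f^{(m)}(t)]^2dt\le 1$, where $m\ge2$. The values $f(i/n)$ pass, without noise or dither, through one memoryless converter with $q$ output symbols. Wahba proposed to estimate $f'(t_0)$ by differentiating a smoothest function consistent with such data. We determine how far the accuracy can be improved if a symbol may stand for a union of intervals and the converter may depend on $n$. For an explicit converter with three symbols, her estimate has worst case error $O(n^{-(m-3/2)})$. This order cannot be improved even with exact samples. With two symbols, the worst case error of every converter and every estimate is bounded away from zero. We also find the optimal order of error for any prescribed number of thresholds. In Wahba's integrated Wiener model, with bounded parameters and $t_0$ away from the endpoints, her maximum likelihood estimate attains the mean square rate of exact samples with three symbols. A different estimate attains it with two.

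## 1. Introduction

An instrument on a space probe measures a signal $f$ at the times $t_i=i/n$, $i=1,\dots,n$, and can send only a few bits about each value. The experimenter wants $f'(t_0)$. In Wahba's report [12], each transmitted symbol stands for an interval, and the estimate is the derivative of a smoothest function passing through the reported intervals. A signal can vary inside one interval without being noticed. Thus, with a fixed number of symbols, the worst case error does not tend to zero.

The transmission link, however, limits only the number of symbols. It does not limit the number of thresholds, and the maximum likelihood estimate of [12, Section 3] is already defined for an arbitrary data region. We ask how well this estimate can do when the converter is well chosen.

A *converter* is a step function $Q$ from $\mathbb R$ to a set of $q$ symbols. Its intervals of constancy, the *cells*, form a locally finite partition, and many cells may carry the same symbol. The data are $Q(f(t_1)),\dots,Q(f(t_n))$. Given a range $A$, the data region is

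$$\mathcal R=\{v\in[-A,A]^n:\ v_i\in\overline{Q^{-1}(Q(f(t_i)))},\ i=1,\dots,n\}.\tag{1.1}$$

Fix $m\ge2$, let $n>m$, and put $H=m-\frac12$. Let $\mathcal H_m$ consist of the functions $g$ with $g^{(m-1)}$ absolutely continuous and $g^{(m)}$ square integrable. Write

$$J_I(g)=\int_I[g^{(m)}(t)]^2dt,\qquad J=J_{[0,1]},\qquad \mathcal F=\{f\in\mathcal H_m:\ \sup|f|\le1,\ J(f)\le1\}.$$

We call $g\in\mathcal H_m$ *consistent* if $(g(t_i))_{i=1}^n\in\mathcal R$. If $\mathcal R$ is nonempty, compactness gives a smoothest consistent function $\hat f$, that is, one minimizing $J$. Wahba's estimate is $\hat f'(t_0)$.

For fixed $q$, Section 2 gives the following worst case errors over $\mathcal F$. The lower bounds apply to every estimate.

| Data | Error in $f'(t_0)$ |
|---|---|
| One interval per symbol | at least $c$ |
| Any converter with two symbols | at least $c$ |
| One interval per symbol, thresholds varying with $i$ | at least $cn^{-(H-1)/(H+1)}$ |
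| Uniform cells numbered modulo $q$ | at least $cn^{-(H-1)/H}$ |
| The three-symbol converter (2.2), with Wahba's estimate | at most $Cn^{-(H-1)}$ |
| Exact samples | at least $cn^{-(H-1)}$ |

It matters that the quantity wanted is a derivative. Among $q+1$ equally spaced constant signals, two give the same data. Hence no converter permits estimation of $f(t_0)$ itself with worst case error below $1/q$.

The reuse of symbols is an old idea, found in the binning of Slepian and Wolf [11] and in modulo-PCM [5]. The closest result we know is that of Boufounos [3]. He obtains exponential accuracy from a periodic one-bit quantizer, using a new random projection and a new random dither for each measurement. Modulo samples of bandlimited functions are treated in [1] and [9], and a design with two moduli in [13]. Ordentlich et al. [7] approach the rate-distortion bound for stationary Gaussian signals. Their distortion is conditional on correct unwrapping, and their decoder needs an initialization step. Sigma-delta converters [4] use feedback. Here there are only point samples and one fixed function $Q$, and we find the smallest alphabet for which the rate of exact samples survives.

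Section 3 treats the stochastic model of [12]. Section 4 extends the worst case result to other smoothness criteria.

## 2. The Converter and the Error in Estimating $f'(t_0)$

In this section $A=1$, and the positive constants $c,C$ depend only on $m$. We write $\|x\|$ for the distance from $x$ to the nearest integer.

Let $N=2m^2+1$ and $\alpha=2^{1/N}$. The numbers $1,\alpha,\dots,\alpha^{N-1}$ are linearly independent over $\mathbb Q$. Put

$$w(x)=\cos2\pi x+\sin4\pi x,\qquad E_k=\{2^j:\ 4Nk<j\le4N(k+1)\},\quad k=0,\dots,N-1.$$

Let $\Lambda$ be the least integer exceeding $24\pi\sum_k\sum_{p\in E_k}4^p\alpha^k$. For $z\in\mathbb R^N$ and $y\in\mathbb R$ define

$$\Psi(z)=\Lambda z_0+\sum_{k=0}^{N-1}\sum_{p\in E_k}w(4^pz_k),\qquad \Phi(y)=\Psi(y,\alpha y,\dots,\alpha^{N-1}y).\tag{2.1}$$

Then $\Psi \bmod 1$ is a continuous function on the torus $\mathbb R^N/\mathbb Z^N$. Since $|w'|\le6\pi$, the derivative of $\Psi$ along $(1,\alpha,\dots,\alpha^{N-1})$ lies between $3\Lambda/4$ and $5\Lambda/4$. In particular, $\Phi$ is increasing. Our converter is

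$$Q_\Delta(u)=\lfloor3\Phi(u/\Delta)\rfloor \bmod 3.\tag{2.2}$$

Its cells have lengths of order $\Delta$ and are labelled $0,1,2,0,1,2,\dots$ in turn.

**Theorem 1.** *There are $C_0,C$, depending only on $m$, with the following property. Let $C_0n^{-H}\le\Delta\le1$, and let $f\in\mathcal F$ be observed through $Q_\Delta$. Every consistent $g$ with $J(g)\le1$, and in particular every smoothest consistent function, satisfies*

$$\inf_{u\in\mathbb R}\sup_t|g(t)-f(t)-u|\le C\Delta,\qquad \sup_t|g^{(r)}(t)-f^{(r)}(t)|\le C\Delta^{1-r/H},\quad 1\le r<m.\tag{2.3}$$

The proof shows that $g-f$ is nearly constant on some short run of samples, and that it cannot escape from that value. We need three lemmas.

**Lemma 1.** *Let an interval $I$ of length $\lambda$ contain points $x_1<\dots<x_m$ with equal spacing $h$. For $g\in\mathcal H_m(I)$ and $0\le r<m$,*

$$\sup_I|g^{(r)}|\le C\lambda^{m-1-r}h^{1-m}\max_j|g(x_j)|+\lambda^{H-r}J_I(g)^{1/2}.$$

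*Proof.* The first term bounds the $r$th derivative of the Lagrange polynomial $P$ of $g$ at the $x_j$. By Rolle's theorem, each derivative of $g-P$ of order less than $m$ vanishes somewhere in $I$. The Schwarz inequality and repeated integration give the second term. ∎

**Lemma 2.** *Let $a\ne b$ belong to $\mathbb Z^N$, and let $z,z'\in\mathbb R^N$. Then $F(s)=\Psi(z+sa)-\Psi(z'+sb)$ takes a value in $\frac12+\mathbb Z$.*

*Proof.* It suffices to show that $F$ has oscillation at least $1$ on $[0,1]$. Since $F(1)-F(0)=\Lambda(a_0-b_0)$, we may assume $a_0=b_0$. Then $F$ is a trigonometric polynomial. Its nonconstant Fourier coefficients are at most half its oscillation in modulus. It therefore suffices to find a positive frequency at which $F$ has amplitude at least $1$.

Choose $k$ with $a_k\ne b_k$. By symmetry assume $|a_k|\ge|b_k|$, so that $a_k\ne0$. For $p\in E_k$, the term $w(4^p(z_k+sa_k))$ has frequencies $4^p|a_k|$ and $2\cdot4^p|a_k|$.

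The oscillating terms of $F$ fall into $2N$ families, one for each coordinate $\gamma$ of $a$ or $b$. A term with exponent $p'$ in such a family shares one of our two frequencies only if

$$|\gamma|\in\{\tfrac12,1,2\}\cdot4^{p-p'}|a_k|.$$

This allows at most two values of $p-p'$. A nonzero integer is a difference of two powers of $2$ in at most one way. Thus each family produces a coincidence with $p'\ne p$ for at most two values of $p$, and the family of $a_k$ produces none. As $E_k$ has $4N$ elements, some $p\in E_k$ has no such coincidence. For this $p$, the only other term that can contribute to our frequencies is $-w(4^p(z_k'+sb_k))$.

If $|b_k|<|a_k|$, the higher frequency has amplitude $1$. Otherwise $b_k=-a_k$. Put $x=4^p(z_k+sa_k)$ and $\phi=4^p(z_k+z_k')$. The two terms give

$$w(x)-w(\phi-x)=-2\sin\pi\phi\,\sin(2\pi x-\pi\phi)+2\cos2\pi\phi\,\sin(4\pi x-2\pi\phi).$$

Since $\cos2\pi\phi=1-2\sin^2\pi\phi$, one of these amplitudes is at least $1$. ∎

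We shall use Weyl's inequality in the following form [6, Proposition 4.3]. For each $\delta>0$ there is $K=K(\delta,m)$ such that, if

$$\Big|\sum_{i=1}^L\exp\Big(2\pi\sqrt{-1}\sum_{j<m}\beta_ji^j\Big)\Big|\ge\delta L,$$

then some integer $1\le\kappa\le K$ satisfies $\|\kappa\beta_j\|\le KL^{-j}$ for $1\le j<m$. In the next proof, the passage to a subtorus is a qualitative abelian version of the method of [6]. The final norm argument is Perron's [8].

**Lemma 3.** *For a sequence of integers $\ell\to\infty$, let $P_\ell,\tilde P_\ell$ be real polynomials of degree less than $m$, with coefficients $o(\ell^{N-1})$. Suppose that*

$$\|\Phi(P_\ell(i))-\Phi(\tilde P_\ell(i))\|\le\tfrac25,\qquad i=1,\dots,\ell.\tag{2.4}$$

*Then, along a subsequence, the nonconstant coefficients of $P_\ell-\tilde P_\ell$ tend to zero.*

*Proof.* Let $x(i)=\sum_{j<m}x_ji^j\in\mathbb R^{2N}$ have coordinates $\alpha^kP_\ell(i)$, $0\le k<N$, followed by $\alpha^k\tilde P_\ell(i)$, $0\le k<N$. For $\xi\in\mathbb Z^{2N}$ put

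$$|\xi|_\ell=\max_{1\le j<m}\ell^j\|\xi\cdot x_j\|.$$

Pass to a subsequence along which $x_0$ converges modulo $1$ to a point $x_*$, and each $|\xi|_\ell$ is either bounded or tends to infinity.

Let $\Gamma$ be the set of $\xi$ such that $|\kappa\xi|_\ell$ is bounded for some integer $\kappa\ge1$. This is a subgroup of $\mathbb Z^{2N}$, and it contains every integer vector in its rational span. It is finitely generated, so a single integer $\kappa_0$ serves for all its elements. Let $S$ be its annihilator in $\mathbb R^{2N}/\mathbb Z^{2N}$. The Haar measure of $S$ has Fourier coefficients $1$ on $\Gamma$ and $0$ elsewhere.

For $0<\delta<1/\kappa_0$, let $\mu_\delta$ be a weak limit point of the uniform distributions on the points $x(\kappa_0i)-x_0$, $1\le i\le\delta\ell$, taken modulo $1$. If $\hat\mu_\delta(\xi)\ne0$, Weyl's inequality gives a $\kappa$ for which $|\kappa\kappa_0^m\xi|_\ell$ is bounded along a subsequence, and hence $\xi\in\Gamma$. On the other hand, if $\xi\in\Gamma$, then

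$$\|\xi\cdot(x(\kappa_0i)-x_0)\|\le\sum_{j=1}^{m-1}\kappa_0^{j-1}\delta^j\,|\kappa_0\xi|_\ell=O_\xi(\delta).$$

Thus $\mu_\delta$ tends to the Haar measure of $S$ as $\delta\to0$. Condition (2.4) is closed, so

$$\|\Psi(z)-\Psi(z')\|\le\tfrac25\qquad\text{for all }(z,z')\in x_*+S.$$

If an integer vector $(a,b)$ is orthogonal to $\Gamma$, the line that it spans projects into $S$. Lemma 2 then forces $a=b$. Hence, for each coordinate vector $e_k$ of $\mathbb R^N$, the vector $(e_k,-e_k)$ lies in the rational span of $\Gamma$, and so in $\Gamma$. If $v$ is $\kappa_0$ times a nonconstant coefficient of $P_\ell-\tilde P_\ell$, we conclude that

$$\alpha^kv=n_k+O(1/\ell),\qquad n_k\in\mathbb Z,\quad 0\le k<N.$$

The algebraic integer $\omega=\sum_kn_k\alpha^{N-1-k}$ is $O(|v|+1)$. Its other conjugates are obtained by replacing $\alpha$ with $\zeta\alpha$, where $\zeta^N=1$ and $\zeta\ne1$. They equal

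$$v\alpha^{N-1}\sum_k\zeta^{N-1-k}+O(1/\ell)=O(1/\ell).$$

The norm of $\omega$ is therefore an integer of size $O((|v|+1)\ell^{1-N})=o(1)$. For large $\ell$ this gives $\omega=0$, so $n_0=0$ and $v=O(1/\ell)$. ∎

*Proof of Theorem 1.* For $0\le s\le n$ put $y(s)=f(s/n)/\Delta$, $\tilde y(s)=g(s/n)/\Delta$ and $d=\tilde y-y$. Take $C_0\ge1$. Both $y$ and $\tilde y$ have $J_{[0,n]}\le C_0^{-2}$, and both are bounded by $n^H$ at $1,\dots,n$. Consistency gives

$$\|\Phi(y(i))-\Phi(\tilde y(i))\|\le\tfrac13,\qquad i=1,\dots,n.\tag{2.5}$$

*Step 1: forbidden differences.* For $v=(1,\alpha,\dots,\alpha^{N-1})/(2\Lambda)$ we have $\Psi(z+v)-\Psi(z)\in[\frac38,\frac58]$ for all $z$. By uniform continuity, there is a nonempty open set $U$ in the torus such that

$$\|\Psi(z+v)-\Psi(z)\|>\tfrac13\qquad\text{for all }z\text{ and all }v\in U.$$

Call a real number $x$ *forbidden* if $(x,\alpha x,\dots,\alpha^{N-1}x)\in U$ modulo $1$. By (2.5), no $d(i)$ is forbidden. By Kronecker's theorem, every orbit of the flow in this direction is dense. Compactness therefore gives $D,\eta>0$, depending only on $m$, such that every interval of length $D$ contains a closed interval of length $\eta$ of forbidden numbers.

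*Step 2: the difference cannot escape.* Let $L$ be a positive multiple of $m-1$. Suppose that

$$L+1\text{ consecutive values }d(i)\text{ lie in some interval }[u,u+1].\tag{2.6}$$

Choose forbidden intervals of length $\eta$ in $[u-D,u]$ and in $[u+1,u+1+D]$. The open interval $G$ between them contains the values in (2.6).

If $d(i-L),\dots,d(i)\in G$ and $i<n$, then Lemma 1, applied to $d-u$ on $[i-L,i+1]$, gives

$$|d(i+1)-d(i)|\le C(D+1)/L+2(L+1)^{H-1}/C_0.$$

Fix $L$ so that the first term is less than $\eta/2$, and take $C_0$ so large that the second is too. Then $d(i+1)$ cannot jump over a forbidden interval. It cannot land in one either, so it lies in $G$. The same argument runs backward in time. Thus (2.6) implies

$$|d(i)-u|\le D+1,\qquad i=1,\dots,n.\tag{2.7}$$

*Step 3: (2.6) holds for $n\ge n_0(m)$.* This step uses only $C_0\ge1$. Suppose there are counterexamples with $n\to\infty$, and put $\ell=\lfloor n^{1/(2m+1)}\rfloor$. At least $\ell^{2m}$ of the intervals $[j\ell,(j+1)\ell]$ lie in $[0,n]$. On one of them, say $I$, we have $J_I(y)+J_I(\tilde y)\le2\ell^{-2m}$.

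Let $P_\ell,\tilde P_\ell$ be the Taylor polynomials of degree $m-1$ of $y(j\ell+\cdot)$ and $\tilde y(j\ell+\cdot)$. The remainders on $[0,\ell]$ are $O(\ell^{H-m})=O(\ell^{-1/2})$. As $\Phi$ is Lipschitz, (2.5) implies (2.4) for large $\ell$. The values of the polynomials at $1,\dots,m$, and hence their coefficients, are

$$O(n^H)=O(\ell^{2m^2-1/2})=o(\ell^{N-1}).$$

By Lemma 3, the oscillation of $d(j\ell+1),\dots,d(j\ell+L+1)$ tends to zero along a subsequence. This is a contradiction. We now take $C_0\ge n_0^H$, so that the hypothesis on $\Delta$ forces $n\ge n_0$.

*Step 4: conclusion.* Put $\lambda=\Delta^{1/H}\le1$, so that $n\lambda\ge C_0^{1/H}$. For $C_0$ large, each subinterval of $[0,1]$ of length $\lambda$ contains $m$ equally spaced sample times with spacing at least $c\lambda$. Apply Lemma 1 there to $g-f-u\Delta$, using (2.7). This gives (2.3). ∎

We turn to lower bounds. For a given way of forming the data and a given $t_0\in[0,1]$, let

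$$e=\inf_T\sup_{f\in\mathcal F}|T(\text{data})-f'(t_0)|,$$

where $T$ ranges over all functions of the data.

**Theorem 2.** *For all $n>m$ and $t_0\in[0,1]$ the following hold.*

*(a) With exact samples, $e\ge cn^{-(H-1)}$.*

*(b) With a converter having at most $M$ cells in $[-1,1]$, $e\ge cM^{-(H-1)/H}$.*

*(c) With any converter having two symbols, $e\ge\frac18$.*

*(d) If each sample has its own converter, fixed in advance and having at most $q$ cells, then $e\ge c(nq)^{-(H-1)/(H+1)}$.*

*(e) With $Q(u)=\lfloor u/\Delta+\gamma\rfloor\bmod q$, for any $\Delta>0$ and $\gamma\in\mathbb R$, $e\ge c(nq)^{-(H-1)/H}$.*

*Proof.* If two members of $\mathcal F$ give the same data, then $e$ is at least half the difference of their derivatives at $t_0$. Fix a smooth $\beta$ supported in $(-1,1)$, with $|\beta|\le\frac14$, $J_{\mathbb R}(\beta)\le1$, and $\beta(s)=cs$ for $|s|\le\frac12$. The function $\beta_{h,t}=h^H\beta((\cdot-t)/h)$ has $J\le1$, and its derivative is $ch^{H-1}$ within $h/2$ of $t$.

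(a) Take $h=1/n$, and let $t$ be a multiple of $1/n$ nearest to $t_0$. Then $\beta_{h,t}$ vanishes at every sample time.

(b) Some cell contains an open subinterval of $[-1,1]$ of length $2/M$. Let $u$ be its midpoint, and compare $u$ with $u+\beta_{h,t_0}$, where $h^H=1/M$.

(c) If $Q$ is constant on $(-\frac12,\frac12)$, compare $0$ with $t/4$. Otherwise some $u$ in this interval is in the closure of both symbol sets. Choose $v_i$ arbitrarily near $u$ with $Q(v_i)=Q(t_i)$. The polynomial of degree less than $n$ through the points $(t_i,v_i)$ gives the same data as $f(t)=t$. As the $v_i$ approach $u$, it converges to the constant $u$ together with its derivatives. It therefore eventually belongs to $\mathcal F$ and has derivative at most $\frac12$ at $t_0$.

(d) Put $h=(nq)^{-1/(H+1)}$. If $nh<1$, use (a). Otherwise at most $3nh$ sample times lie within $h$ of $t_0$. Their thresholds leave a gap in $[-1,1]$ of length at least $2/(3nhq)=\frac23h^H$. Compare its midpoint $u$ with $u+\beta_{h,t_0}$.

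(e) If $nq\Delta\le1$, some integer multiple $v$ of $nq\Delta$ lies in $[\frac12,1]$, and the signals $vt$ and $0$ give the same data. Otherwise there are at most $2nq+2$ cells in $[-1,1]$, and (b) applies. ∎

**Corollary.** *For every $q\ge3$, $M\ge1$ and $n>m$, the infimum of $e$ over converters with $q$ symbols and at most $M$ cells in $[-1,1]$ lies between two positive multiples, depending only on $m$, of*

$$n^{-(H-1)}+M^{-(H-1)/H}.$$

*Proof.* The lower bound follows from Theorem 2(a) and (b). The converter $Q_\Delta$, $\Delta\le1$, has at most $C_1/\Delta$ cells in $[-1,1]$. Apply Theorem 1 with $\Delta=\max(C_0n^{-H},C_1/M)$. If this number exceeds $1$, use the estimate $0$, since Lemma 1 bounds $|f'|$ on $\mathcal F$. ∎

Thus, for a given number of cells, three symbols do as well, up to a constant, as a separate symbol for each cell.

## 3. The Statistical Model

Wahba's model for the signal is

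$$Y(t)=\sum_{\nu=1}^m\theta_\nu\frac{t^{\nu-1}}{(\nu-1)!}+X(t),\qquad X(t)=\int_0^t\frac{(t-u)^{m-1}}{(m-1)!}\,dW(u),\tag{3.1}$$

where $W$ is a Wiener process. By [12, Lemma 4 and the proof of Theorem 2], the maximum likelihood estimates of $Y'(t_0)$ for the region (1.1) are the numbers $\hat f'(t_0)$. If $\mathcal R$ is empty, we set all estimates equal to $0$.

With two symbols this estimate degenerates. A nonempty $\mathcal R$ always contains a constant vector, because $[-A,A]$ is connected. Hence $0$ is a maximum likelihood estimate whatever the data. Nevertheless, in this model two symbols carry enough information.

**Theorem 3.** *Fix $0<\tau<\frac12$ and $B>0$. There are positive constants $\sigma,c,C,n_0$, depending only on $m,\tau,B$, such that the following hold for $n\ge n_0$. Put $\Delta=n^{-H}/\sigma$ and $A=\Delta n^m$, and consider converters $Q(u)=\chi(\lfloor u/\Delta\rfloor)$.*

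*(a) There is a labelling $\chi:\mathbb Z\to\{0,1,2\}$ for which every maximum likelihood estimate $T$ satisfies*

$$E_\theta[T-Y'(t_0)]^2\le Cn^{-(2m-3)}\qquad\text{for all }|\theta|\le B,\ t_0\in[\tau,1-\tau].\tag{3.2}$$

*(b) There is a labelling $\chi:\mathbb Z\to\{0,1\}$ for which suitable estimates satisfy (3.2).*

*(c) For each such $\theta$ and $t_0$, every estimate based on the exact samples has mean square error at least $cn^{-(2m-3)}$.*

We choose the labels at random. Sahai and Mitter [10] used random labels on quantizer cells, redrawn as time advances, in a control problem. Here one labelling must serve for all times. The covering argument in Lemma 4 follows the pattern of [3].

Put $y(s)=Y(s/n)/\Delta$ and $y_i=y(i)$. In law, $y$ is a polynomial of degree less than $m$ plus $\sigma X(s)$. We work in these units, in which the cells have length $1$ and the range is $n^m$.

Let $I$ be an interval with integer endpoints, containing $k>m$ integers. For a vector $z$ indexed by them, let $J_I^*(z)$ be the least value of $J_I(g)$ among its interpolants. The $m$th differences of an interpolant are the integrals of $g^{(m)}$ against $k-m$ linearly independent B-splines. Those of $y$ are the integrals of the same B-splines against $\sigma\,dW$. Projecting onto their span shows that

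$$J_I^*(y)/\sigma^2\ \text{ is chi-square with }k-m\text{ degrees of freedom}.\tag{3.3}$$

Put $\delta=1/(8m)$. We shall choose a small $\varepsilon=\varepsilon(m)\le1$ in Lemma 4, then set $\sigma=\varepsilon\sqrt\tau/4$, and finally choose a large constant $\ell_0$, a power of $2$. Let $\ell_1$ be the largest power of $2$ not exceeding $\tau n/4$. A *scale* is a power of $2$ in $[\ell_0,\ell_1]$. Put $i_0=\lfloor nt_0\rfloor$ and $I_\ell=[i_0-\ell,i_0+\ell]$.

An index $i\in I_\ell$ is a *repeat* of $z$ if $|z_i-z_j|\le3$ for some $j<i$ in $I_\ell$. The vector $z$ is *spread* at scale $\ell$ if it has at most $\delta\ell/4$ repeats. An index is *far* if $|z_i-y_i|>3$. A *rival* at scale $\ell$ is a vector $z$ on $I_\ell$ with the following properties:

1. $J^*_{I_\ell}(z)\le\varepsilon^2\ell$ and $\max_{I_\ell}|z_i-y_i|\le\ell^{m+1}$.
2. If $q=2$, then $z$ is spread.
3. At least $\delta\ell$ indices are far.
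4. Each $z_i$ lies in a closed cell $[j,j+1]$ with $\chi(j)=\chi(\lfloor y_i\rfloor)$.

The scale $\ell$ is *good* if $J^*_{I_\ell}(y)\le4\sigma^2\ell$, the vector $y$ is spread, and there is no rival.

**Lemma 4.** *Let $q\in\{2,3\}$, and let the labels be independent, uniform, and independent of $y$. Suppose that from time $i_0-2\ell_1$ on, $y$ is a fixed polynomial of degree less than $m$ plus a copy of $\sigma X$ started at that time. If $\varepsilon(m)$ is small enough, then a scale $\ell$ fails to be good with probability at most $C\exp(-\ell^{1/4})$, uniformly in the polynomial.*

*Proof.* By (3.3), the bound on $J^*_{I_\ell}(y)$ fails with probability at most $e^{-c\ell}$.

Next put $b=\lceil\ell^{3/4}\rceil\le\ell/2$, and let $j<i$ lie in $I_\ell$. For $b\le x\le2b$,

$$x^{m-1}-(x-i+j)_+^{m-1}\ge\min(i-j,b).$$

Hence, given the driving Wiener process up to time $i-2b$, the difference $y_i-y_j$ is normal with standard deviation at least $cb^{1/2}\min(i-j,b)$. The conditional probability that $i$ is a repeat is therefore at most

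$$Cb^{-1/2}\sum_{k=1}^{2\ell}\Big(\frac1k+\frac1b\Big)\le C\ell^{-1/8}.$$

Whether $i$ is a repeat is determined by time $i$. So any $\nu$ specified indices in one residue class modulo $2b$ are all repeats with probability at most $(C\ell^{-1/8})^\nu$. Each class has at most $\ell^{1/4}+1$ members. If $y$ is not spread, some class has at least $\delta\ell/(8b)\ge c\ell^{1/4}$ repeats. For large $\ell$ this has probability at most

$$2b\cdot2^{\ell^{1/4}+1}(C\ell^{-1/8})^{c\ell^{1/4}}\le\exp(-\ell^{1/4}).$$

Now fix a spread $y$, and let $Z$ be the set of vectors with properties 1–3. This set does not depend on the labels. We use the theorem of Birman and Solomyak [2]: the functions on $[0,1]$ with $J\le1$ whose derivatives of orders $0,\dots,m-1$ vanish at $0$ can be covered by $\exp(C_m\gamma^{-1/m})$ uniform balls of radius $\gamma$.

Split the smoothest interpolant of $z\in Z$ into its Taylor polynomial at the left end of $I_\ell$ and a remainder. Transferred to $[0,1]$, the remainder has $J^{1/2}\le\varepsilon(2\ell)^m$. By property 1, the polynomials lie in a ball of radius $C\ell^{m+1}$ in an $m$-dimensional space, with the maximum norm on the integers of $I_\ell$. Cover both parts to within $\frac1{16}$. It follows that $Z$ is covered by at most

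$$C\ell^{m(m+1)}\exp(C_m'\varepsilon^{1/m}\ell)\tag{3.4}$$

balls of radius $\frac14$ with centers in $Z$.

Fix a center $\zeta$, and put $x_i=\lfloor y_i\rfloor$ and $u_i=\lfloor\zeta_i-\frac12\rfloor$. A number within $\frac14$ of $\zeta_i$ can lie only in the closed cells numbered $u_i$ and $u_i+1$. The ball therefore contains no rival if, for some $i$,

$$\chi(x_i)\notin\{\chi(u_i),\chi(u_i+1)\}.\tag{3.5}$$

From the far indices of $\zeta$, discard the repeats of $y$ and, if $q=2$, those of $\zeta$. At least $\delta\ell/2$ indices remain. For them the $x_i$ are distinct, and $x_i\notin\{u_i,u_i+1\}$. Join $i$ and $j$ if $x_j\in\{u_i,u_i+1\}$ or $x_i\in\{u_j,u_j+1\}$. This graph has average degree at most $4$, so by Turán's theorem it has an independent set $V$ of size at least $\delta\ell/10$.

If $q=3$, condition on all labels except the $\chi(x_i)$, $i\in V$. The events (3.5), $i\in V$, are then independent, each with probability at least $\frac13$. If $q=2$, the triples $\{x_i,u_i,u_i+1\}$, $i\in V$, are disjoint. The events are again independent, each with probability $\frac14$.

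In both cases the ball contains a rival with probability at most $(3/4)^{\delta\ell/10}$. For small $\varepsilon(m)$, the product of this with (3.4) is at most $Ce^{-c\ell}$. ∎

*Proof of Theorem 3.* Let $R$ be the least scale such that all scales from $R$ to $\ell_1$ are good. Put $R=2\ell_1$ if there is none. Then $R$ is a function of $\chi$ and $(y_{i_0+j})_{|j|\le\ell_1}$, and it is the same function for every $t_0$.

We first fix the labels. For large $n$, the time $t_*=(i_0-2\ell_1)/n$ lies in $[\tau/4,1]$. After $t_*$, the process $Y$ is its Taylor polynomial at $t_*$ plus an independent copy of $X$. The vector $(Y(t_*),\dots,Y^{(m-1)}(t_*))$ is normal, with bounded mean and with covariance eigenvalues bounded above and away from zero. Its density is thus at most $C$ times one fixed normal density, for all the allowed $\theta$ and $t_0$.

Under this fixed density, with random labels, Lemma 4 gives $ER^{2m}\le C$. Some labelling does at least as well as the average. For that labelling,

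$$E_\theta R^{2m}\le C\qquad\text{for all }|\theta|\le B,\ t_0\in[\tau,1-\tau].\tag{3.6}$$

Let $\Omega$ be the event that $\max_i|y_i|\le n^m$ and $J^*_{[1,n]}(y)\le2\sigma^2n$. By Gaussian tail bounds and (3.3), its complement has probability at most $Ce^{-cn}$. Suppose for now that $\Omega$ holds, so that $y\in\mathcal R$, and that $R\le\ell_1$.

Let $z\in\mathcal R$ have properties 1 and 2 at a good scale $\ell$. Since $z$ is not a rival, it has fewer than $\delta\ell$ far indices. If $\ell_0\ge8m$, each of the intervals $[i_0-\ell,i_0-\ell/2]$ and $[i_0+\ell/2,i_0+\ell]$ then contains at least $\ell/(4m)$ disjoint blocks of $m$ consecutive indices, none of them far. Apply Lemma 1, at one such block, to the difference of the smoothest interpolants of $z$ and $y$. For $\ell_0$ large this gives

$$\max_{I_\ell}|z_i-y_i|\le C\ell^m\le(\ell/2)^{m+1}.\tag{3.7}$$

Thus the second half of property 1 passes to the next smaller scale. It holds at $\ell_1$ for large $n$, because $|z_i-y_i|\le2n^m$.

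(a) Let $g$ be a smoothest consistent function, and put $z_i=g(i)$. We show by downward induction, together with (3.7), that

$$J_{I_\ell}(g)\le\varepsilon^2\ell\qquad\text{for all scales }\ell\ge R.\tag{3.8}$$

At $\ell_1$ this follows from $J_{[0,n]}(g)\le2\sigma^2n\le\varepsilon^2\ell_1$.

Suppose it holds at $\ell$, and let $g_0$ be the smoothest interpolant of $y$ on $I_\ell$. By averaging, on each side we can choose one of the above blocks over whose span the roughness integrals of $g$ and $g_0$ total at most $8m$. By Lemma 1, $g-g_0$ and its first $m-1$ derivatives are bounded by $C$ on these two spans.

Let $\varphi$ be a smooth cutoff, with transitions of a fixed shape, which rises from $0$ to $1$ between two consecutive integers of the left block and returns to $0$ between two consecutive integers of the right block. At each sample, $g+\varphi(g_0-g)$ takes the value $z_i$ or $y_i$. It is consistent because $\mathcal R$ is a product set. It agrees with $g$ outside the support of $\varphi$, and this support contains $I_{\ell/2}$. The minimality of $g$ gives

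$$J_{I_{\ell/2}}(g)\le J_{I_\ell}(g_0)+C\le4\sigma^2\ell+C\le\varepsilon^2\ell/2$$

for $\ell_0$ large. This completes the induction.

Let $\mathcal D(z)$ be the derivative at $nt_0$ of the polynomial of degree less than $m$ interpolating $z$ at $i_0,\dots,i_0+m-1$. By (3.7) and (3.8) at $\ell=R$, and by Lemma 1,

$$|\mathcal D(z)-\mathcal D(y)|\le CR^m,\qquad|g'(nt_0)-\mathcal D(z)|\le CR^{1/2}.\tag{3.9}$$

On $\Omega$ these bounds also hold when $R=2\ell_1$, since then $R\ge cn$. Moreover, $\mathcal D(y)-y'(nt_0)$ is centered normal with bounded variance, because it is unchanged when the Taylor polynomial at $i_0$ is subtracted from $y$.

Off $\Omega$, interpolation by disjoint bumps shows that $J_{[0,n]}(g)\le Cn^{2m+1}$ whenever $\mathcal R$ is nonempty. By Lemma 1, the estimate is bounded by a power of $n$, and so is the fourth moment of $y'(nt_0)$. By the Schwarz inequality, the complement of $\Omega$ contributes $o(1)$ to the mean square error.

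By (3.6), the mean square error in the rescaled units is bounded. Multiplying by $(n\Delta)^2=\sigma^{-2}n^{-(2m-3)}$ proves (3.2).

(b) For $z\in\mathcal R$, let $\rho(z)$ be the least power of $2$ in $[\ell_0,2\ell_1]$ such that, at every scale $\ell\ge\rho(z)$, the vector $z$ is spread and $J^*_{I_\ell}(z)\le\varepsilon^2\ell$. Choose $z\in\mathcal R$ minimizing $\rho(z)$, and use the estimate $n\Delta\,\mathcal D(z)$.

On $\Omega$ we have $\rho(z)\le\rho(y)\le R$. Thus (3.7) descends to the scale $R$ if $R\le\ell_1$, and the first bound of (3.9) holds in either case. The proof ends as in (a).

(c) Let $\psi$ be the bump used in Theorem 2(a), normalized so that $J(\psi)=1$. For large $n$ it is supported in $(0,1)$. The variable $\xi=\int\psi^{(m)}dW$ is standard normal, and $E\,\xi X(t)=\psi(t)$. Hence $\xi$ is independent of the process $Y-\xi\psi$. This process determines the samples, since $\psi(t_i)=0$. The mean square error is therefore at least $\psi'(t_0)^2\ge cn^{-(2m-3)}$. ∎

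## 4. Generalizations to Other Criteria

Section 4 of [12] considers roughness measured by a linear differential operator

$$L_mf=f^{(m)}+\sum_{j<m}c_j(t)f^{(j)}.$$

The converter (2.2) serves for all such operators with bounded coefficients.

**Theorem 4.** *Suppose the $c_j$ are measurable and bounded by $K$. There are $C_0',C'$, depending only on $m$ and $K$, with the following property. Let $\sup|f|\le1$, $\int_0^1(L_mf)^2\le1$, $A=1$ and $C_0'n^{-H}\le\Delta\le1$. If $f$ is observed through $Q_\Delta$, then (2.3) holds, with $C'$ for $C$, for every consistent $g$ with $\int_0^1(L_mg)^2\le1$.*

*Proof.* Fix a small $\lambda>0$. For large $n$, Lemma 1 on intervals of length $\lambda$ gives $\sup|g^{(j)}|\le C_\lambda+\lambda^{1/2}J(g)^{1/2}$ for $j<m$. Consequently,

$$J(g)^{1/2}\le1+mK\big(C_\lambda+\lambda^{1/2}J(g)^{1/2}\big).$$

Choose $\lambda$ so that $mK\lambda^{1/2}\le\frac12$. Then $J(g)\le S^2$ for some $S=S(m,K)\ge1$, and the same holds for $f$. Apply Theorem 1 to $f/S$ and $g/S$ with step $\Delta/S$. A large $C_0'$ ensures both its hypothesis and that $n$ is large. ∎

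**Remarks.** One application suggested in [12] is the cross correlation of two signals measured on the same vehicle. The covariance $\int f_1f_2-\int f_1\int f_2$ ignores additive constants. By (2.3), for $f_1,f_2\in\mathcal F$ it can be recovered from two three-symbol records with error $O(n^{-H})$.

The region $\mathcal R$ is now a union of boxes, so finding $\hat f$ is no longer a single quadratic program. In the setting of Theorem 1, the same accuracy is available in polynomially many arithmetic operations for fixed $m$, once the thresholds are tabulated. Since equally spaced B-splines form a Riesz sequence, the least roughness of an interpolant of $v$ is comparable to $n^{2m-1}\sum_i(\nabla^mv_i)^2$, where $\nabla^m$ is the $m$th difference. Restrict each $v_i$ to the thresholds and the multiples of $n^{-m}$ in $[-1,1]$. Rounding the true samples within their closed cells shows that the minimum over such $v\in\mathcal R$ is $O(1)$. Dynamic programming, with the last $m$ values as the state, finds this minimum. Theorem 1 then applies to the smoothest interpolant after the rescaling used in Theorem 4, with a larger $C_0$.

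These results concern orders of magnitude. The constants in (2.1) are very large, and $C_0$ comes from a compactness argument and has not been computed. The samples and the transmitted symbols are assumed free of noise. Finally, Theorem 2(b) shows that any converter attaining the worst case rate of exact samples needs at least $cn^{m-1/2}$ thresholds. The saving is therefore in transmission, and the instrument itself must still be precise.
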